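\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\Ilim{I_{\operatorname{lim}}}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cS{\mathcal S}
\def\F{\mathcal F}
\def\KL{\operatorname{KL}}
\def\Hel{\operatorname{Hel}}
\def\err{\operatorname{err}}
\def\as{\text{ a.s.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Time-series information without weights or mixing:\\ identification and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A function $f$ is a sufficient representation of a time series $(X_i)$ if the observations are conditionally independent given the labels $f(X_i)$. Ryabko showed that finite-valued sufficient representations, when they exist, are exactly the maximizers of a weighted sum of mutual informations. We prove this characterization for the limiting criterion, entropy minus entropy rate, which has no weights, and extend it to arbitrary label spaces when the information is finite. For finite label spaces we then give a quantitative finite-sample form of it: the classification error of a representation is bounded linearly by the empirical information it loses, plus a complexity term. This bound holds for every individual label sequence. As a result, for every stationary ergodic time series whose minimal sufficient representation lies in a class of VC dimension $d$, the empirical maximizer has error $O(d\log n/n)$ almost surely, with no labelled examples and no mixing or Markov assumption. A minimax lower bound of the same order holds already for Markov chains. With growing classes, a single learner recovers every minimal sufficient representation with a given number of labels.
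\end{abstract}

\section{Introduction}
A learner that watches a long stream of complex observations, and is told nothing about them, can still use the order in which they arrive. Observations with the same meaning occur in the same contexts, and this may be enough to find out which observations have the same meaning. The questions are what the learner should optimize and how much data it needs.

We study these questions in the model of Ryabko~\cite{Ryabko}. A stationary sequence $(X_i)$ takes values in a large space $\cX$. In the ideal situation there is a function $f$ from $\cX$ to a finite set $\cY$ such that each $X_i$ is independent of all the other observations given $f(X_i)$. We call such a function {\em sufficient}. For $g:\cX\to\cY$, let $I_k(g)$ be the mutual information between $g(X_0)$ and the $k$ preceding labels. The main theorem of~\cite{Ryabko} says that, in the ideal situation, the sufficient functions are exactly the maximizers of $\sum_k w_kI_k(g)$, where $w_k$ are positive summable weights.

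The weights are there for the sake of the proof. The natural criterion is
$$
\Ilim(g):=\lim_{k\to\infty}I_k(g),
$$
the entropy of a label minus the entropy rate of the labels. But strict inequalities between the $I_k$ might disappear in the limit, and \cite[Section III-A]{Ryabko} leaves this case unresolved. Also left open there are continuous label spaces and the convergence of the empirical maximizers. The statistical results of that paper concern only the {\em value} of the criterion. They require geometric $\beta$-mixing and give an accuracy no better than $n^{-1/4}$.

We first show that strict inequalities survive the limit. If $f$ is sufficient, then for every $g$ and $k$
\begin{equation}\label{eq:intro1}
 \Ilim(f)-\Ilim(g)\ \ge\ \frac{I_k(f)-I_k(g)}{k+1},
\end{equation}
and the constant is the best possible. Thus $\Ilim$ characterizes sufficiency. This follows from an exact expression for the information that a representation loses, which is valid on general spaces and outside the ideal situation as well.

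Next, we show that the characterization holds on a finite sample, with an explicit remainder. Fix {\em any} sequence of labels $y_1,\dots,y_n$ and draw each $X_i$ independently from a distribution determined by $y_i$. With high probability, simultaneously for all $g$ in a class of VC dimension $d$,
\begin{equation}\label{eq:intro2}
 \text{error of }g\ \lesssim\ \frac1{\hat\gamma}\Big(\text{empirical information lost by }g+\frac{d\log(en/d)}{n}\Big).
\end{equation}
Here the error is the probability of misclassifying a fresh observation, up to renaming the labels, and $\hat\gamma$ measures how much the contexts of different labels differ in $y_1,\dots,y_n$. The hidden constant depends on the number of labels, the window length and the confidence level.

Mixing plays no role in~\eqref{eq:intro2} because the proof never compares the empirical information with its limit. The empirical distribution of a sample, read cyclically, is itself a stationary process, and we apply the first result to that process. It follows that a representation can be learned at the rate $\log n/n$ under ergodicity alone, although under this assumption even the frequency of a single label can converge arbitrarily slowly \cite[Section III.1]{Shields}. We also show that the remainder in~\eqref{eq:intro2} has the optimal order, including the logarithm and the factor $1/\hat\gamma$.

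\subsection{Examples}
\subsubsection{Example 1: one printed document}
As in the typewriter example of~\cite{Ryabko}, let $X_i$ be the image of the $i$th letter of a text. For~\eqref{eq:intro2} the text does not have to be stationary, or even random. All that matters is that different letters have different neighbour statistics in this particular text.

\subsubsection{Example 2: a rotating wheel}
A camera photographs a wheel that turns by a fixed irrational fraction of a revolution between frames. Each photograph shows which half of the wheel is on top, and the rest of it is independent noise. This process is ergodic but not mixing, so bounds based on mixing do not apply to it. Our rate does.

\subsubsection{Example 3: a hidden parity check}
Let the labels be independent, uniformly chosen blocks of $m$ bits of even parity, concatenated and shifted at random. Then $I_k(g)=0$ for all $g$ and all $k\le m-2$. Hence no criterion of fixed order works for every $m$. The learner of Corollary~\ref{c:erg} does not need to know $m$.

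\subsection{Prior work}
The model and the criteria are due to Ryabko. The criterion was announced in the form $\Ilim$ in the conference paper~\cite{RyabkoALT}. The corrected journal version~\cite{Ryabko} proves the characterization for the weighted sum and explains why its argument does not cover $\Ilim$.

For finite alphabets, the identity in Theorem~\ref{t:main}(i) is a rearrangement of Pinsker's formula, and the monotonicity in Lemma~\ref{l:block} is a known property of conditional block entropies; see~\cite{Downarowicz}. For finite Markov chains, Deng, Mehta and Meyn~\cite{Deng} and Geiger and Wu~\cite{GeigerWu} write the loss of $I_1$ and of $I_k$, respectively, as a divergence rate from a lifted chain. The quantity $D_k$ below is built in the same way. Maximizing the empirical $I_1$ over partitions of a vocabulary is the clustering method of Brown et al.~\cite{Brown}. The use of conditionally independent views in place of labels goes back to co-training~\cite{BlumMitchell}.

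With Markov labels, the ideal situation is now studied under the names block Markov chain and block MDP. Sanders, Prouti\`ere and Yun~\cite{Sanders} and Jedra et al.~\cite{Jedra} give efficient algorithms and nearly matching lower bounds for finite observation spaces, under regularity conditions on the transitions and emissions. General classes of decoders are treated for episodic Markov environments in~\cite{Du,Mhammedi}, and for a single trajectory with deterministic latent dynamics and fast-mixing noise in~\cite{Levine}. Kaddouri and Ndaoud~\cite{Kaddouri} study slowly mixing hidden Markov models with Gaussian emissions. These works also address exploration, computation or sharp model-specific rates, which we do not. On the other hand, each of them assumes a model for the dynamics of the labels, whereas Theorem~\ref{t:sample} assumes none.

Several of our tools come from elsewhere. Conditioning on the whole label sequence is used in~\cite{Ryabko06} for supervised learning and in~\cite{DUDE} for denoising over a known channel. Our uniform bounds combine permutation and symmetrization arguments in the style of Vapnik and Chervonenkis~\cite{VC} with the method of types~\cite{Cover} and an inequality of Agrawal~\cite{Agrawal}. The lower bound uses sparse perturbations, as Massart and N\'ed\'elec~\cite{Massart} do for classification with bounded noise. Section~\ref{s:uni} rests on theorems of Adams and Nobel~\cite{AdamsNobel} and of Ornstein and Weiss~\cite{OW}.

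\subsection{Organization}
Section~\ref{s:pre} fixes the notation. Section~\ref{s:main} proves the characterization by $\Ilim$ and its stability. Section~\ref{s:sample} gives the finite-sample version and its consequences for ergodic time series, and Section~\ref{s:markov} shows that the rate is optimal. Section~\ref{s:uni} treats estimation in the non-ideal situation. Two longer proofs are given in the Appendix.

\section{Preliminaries}\label{s:pre}
All spaces are standard Borel, all functions are measurable, and logarithms are natural. The set $\cY$ is finite, with $K\ge2$ elements. We write $[k]=\{1,\dots,k\}$, $X_{i..j}=(X_i,\dots,X_j)$ and $X_A=(X_t)_{t\in A}$. Stationary processes are indexed by $\Z$.

Entropy, mutual information and Kullback--Leibler divergence are denoted by $h$, $I$ and $\KL$. On general spaces the last two take values in $[0,\infty]$ and satisfy the chain rule and the data-processing inequality~\cite{Gray}. Information about infinitely many variables is the supremum over finite subfamilies.

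For a stationary process $Z$ put $I_0(Z):=0$, $I_k(Z):=I(Z_0;Z_{-k..-1})$ and
\begin{equation}\label{eq:J}
 J_k(Z):=\frac1k\KL\big(P_{Z_{1..k}}\,\big\|\,P_{Z_0}^{\otimes k}\big)=\frac1k\sum_{j=0}^{k-1}I_j(Z).
\end{equation}
Both $I_k(Z)$ and $J_k(Z)$ are non-decreasing in $k$, and they have the same limit $\Ilim(Z)$. If $Z$ is finite-valued, then $J_k(Z)=h(Z_0)-h(Z_{1..k})/k$. When $Z_i=g(X_i)$ we write $I_k(g)$, $J_k(g)$ and $\Ilim(g)$.

For distributions on a finite set, the Hellinger distance is given by $\Hel^2(\mu,\nu):=\sum_c(\sqrt{\mu(c)}-\sqrt{\nu(c)})^2$. It satisfies $\Hel^2\le\min\{2,\KL\}$, and $\Hel$ is at least the total variation distance. For $\cY$-valued random variables $U,V$ let
$$
\err(U|V):=\min_{\tau:\cY\to\cY}P(\tau(V)\ne U).
$$
If every value of $U$ has probability greater than $\err(U|V)$, then the optimal $\tau$ is onto, and so is a permutation. Fano's inequality gives
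\begin{equation}\label{eq:fano}
 h(U|V)\le\phi(\err(U|V)),\qquad \phi(t):=t\log(eK/t).
\end{equation}
The function $\phi$ is continuous and increasing on $[0,1]$, with $\phi(0)=0$.

Classes $\F$ of functions $\cX\to\cY$ are assumed countable, to avoid questions of measurability. Let $\cS(\F,m)$ be the largest number of distinct restrictions of functions from $\F$ to $m$ points. As in~\cite{Ryabko}, we measure the size of $\F$ through its level sets: $\F$ has {\em dimension at most $d$}, where $d\ge1$, if for each $a\in\cY$ the family $\{g^{-1}(a):g\in\F\}$ has VC dimension at most $d$. Sauer's lemma then gives $\cS(\F,m)\le(em/d)^{Kd}$ for $m\ge d$.

\section{Limit time-series information for stationary distributions}\label{s:main}
In this section $X$ is a stationary process on $\cX$. To begin with, $g$ maps $\cX$ to an arbitrary space, $Z_i:=g(X_i)$, and $q_z$ is the conditional distribution of $X_0$ given $Z_0=z$.

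\begin{definition}[sufficiency, defect]
The function $g$ is {\em sufficient} if $X_0$ is independent of $(X_t)_{t\ne0}$ given $Z_0$. The {\em defect} of $g$, and its version for blocks of length $k$, are
\begin{align*}
 D(g)&:=I\big(X_0;(X_t)_{t<0},(Z_t)_{t>0}\,\big|\,Z_0\big),\\
 D_k(g)&:=\frac1k\,\E\,\KL\big(P_{X_{1..k}|Z_{1..k}}\,\big\|\,q_{Z_1}\otimes\dots\otimes q_{Z_k}\big).
\end{align*}
\end{definition}
Sufficiency is the conditional independence property of \cite[Definition 1]{Ryabko}. The defect involves the future only through its labels. The next lemma shows that it nevertheless controls the dependence of $X_0$ on the observations on both sides.

\begin{lemma}\label{l:block}
For every $g$ and $k\ge1$:
\begin{itemize}
\item[(a)] $J_k(X)=J_k(g)+D_k(g)$;
\item[(b)] $I(X_i;X_{[k]\setminus\{i\}}|Z_i)\le kD_k(g)$ for each $i\in[k]$;
\item[(c)] $D_k(g)\le D_{k+1}(g)$, and $\lim_kD_k(g)=D(g)$.
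\end{itemize}
\end{lemma}
\begin{proof}
Under $P_{X_0}^{\otimes k}$, the conditional distribution of the observations given the labels $z_{1..k}$ is $q_{z_1}\otimes\dots\otimes q_{z_k}$. So (a) is the chain rule for the divergence in~\eqref{eq:J}. Applying the chain rule again, for any ordering $i_1,\dots,i_k$ of $[k]$ we get
\begin{equation}\label{eq:chain}
 kD_k(g)=\sum_{j=1}^k I\big(X_{i_j};X_{i_1},\dots,X_{i_{j-1}},Z_{1..k}\,\big|\,Z_{i_j}\big).
\end{equation}
Taking $i_k=i$ and keeping only the last term gives (b).

For (c), put $a(i,j):=I(X_0;X_{-i..-1},Z_{1..j}|Z_0)$ for $i,j\ge0$. This is non-decreasing in both arguments, and its supremum is $D(g)$. With the natural ordering, \eqref{eq:chain} and stationarity give $kD_k(g)=\sum_{i+j=k-1}a(i,j)$. If $i+j=k$, then
$$
a(i,j)\ge\frac ik\,a(i-1,j)+\frac jk\,a(i,j-1),
$$
where a term with zero coefficient is omitted. Sum these inequalities. On the right, each $a(i,j)$ with $i+j=k-1$ gets the coefficient $(i+1+j+1)/k=(k+1)/k$. Hence $(k+1)D_{k+1}(g)\ge(k+1)D_k(g)$. Finally, for $k>2m$ we have $\frac{k-2m}{k}a(m,m)\le D_k(g)\le D(g)$, which identifies the limit.
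\end{proof}

We can now state the first main result.

\begin{theorem}\label{t:main}
Let $X$ be stationary, and let $f,g$ be functions on $\cX$ with values in arbitrary spaces.
\begin{itemize}
\item[(i)] $\Ilim(X)=\Ilim(g)+D(g)$.
\item[(ii)] $D(g)=0$ if and only if $g$ is sufficient.
\item[(iii)] Let $f$ be sufficient and $\Ilim(f)<\infty$; the latter always holds for finite-valued $f$. Then, for all $k\ge1$,
\begin{equation}\label{eq:gap}
 \Ilim(f)-\Ilim(g)=D(g)\ge\frac{I_k(f)-I_k(g)}{k+1}\ge0.
\end{equation}
In particular, $\Ilim(g)=\Ilim(f)$ if and only if $g$ is sufficient.
\item[(iv)] For every $k\ge1$ there is a stationary process on a finite space, with $f$ sufficient and $g$ not sufficient, for which the first inequality in~\eqref{eq:gap} is an equality.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), let $k\to\infty$ in Lemma~\ref{l:block}(a). If $g$ is sufficient, then $D(g)=0$ by definition. Conversely, if $D(g)=0$, then parts (b) and (c) of the lemma give $I(X_0;X_{-m..-1},X_{1..m}|Z_0)=0$ for every $m$. This proves (ii).

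In (iii) we have $D_k(f)=0$, so $J_k(f)=J_k(X)<\infty$ for all $k$. By~\eqref{eq:J} and data processing, $I_j(f)=I_j(X)\ge I_j(g)$ for all $j$. The equality in~\eqref{eq:gap} now follows from (i), and
$$
I_k(f)-I_k(g)\le\sum_{j=0}^k\big(I_j(f)-I_j(g)\big)=(k+1)D_{k+1}(g)\le(k+1)D(g).
$$

For (iv), take a finite field with $r\ge(k+1)^2$ elements, and in it disjoint lists $B_0,\dots,B_k$ of $k+1$ distinct points each. Let $\Pi$ be a uniformly random polynomial of degree less than $k(k+1)$. Its values at any $k(k+1)$ distinct points are independent and uniform, and they determine $\Pi$. Let $U$ be uniform modulo $k+1$ and independent of $\Pi$. Let $X_t$ consist of the phase $s=(U+t)\bmod(k+1)$ and the values of $\Pi$ on $B_s$. Take $f$ to be the identity, and let $g$ replace the last of the $k+1$ values by $0$.

Any $k$ consecutive observations determine the whole process, so
$$
I_k(f)=\Ilim(f)=\log(k+1)+(k+1)\log r.
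$$
Any $k+1$ consecutive labels $g(X_t)$ are independent given the phase, and they too determine the process. So $I_k(g)=\log(k+1)$ and $\Ilim(g)=\log(k+1)+k\log r$. Both sides of the inequality equal $\log r$.
\end{proof}

Part (iii) contains \cite[Theorem 1]{Ryabko} for every choice of weights. Indeed, $I_k(g)=I_k(f)$ for all $k$ if $g$ is sufficient, and otherwise the non-negative differences $I_k(f)-I_k(g)$ have a positive limit. The finiteness condition cannot be dropped. If $X_t=(U,V)$ for all $t$, with $U,V$ independent and uniform on $[0,1]$, then the first coordinate has infinite information but is not sufficient.

We will also use the following restatement of $D_n(f)=0$ for a sufficient $f$. Given the labels $Y_i=f(X_i)$, $i\in[n]$, the observations $X_1,\dots,X_n$ are independent, with distributions $q_{Y_1},\dots,q_{Y_n}$.

\subsection{Stability}
We now show that a finite-valued function that almost maximizes the information is almost equal to the sufficient one. The constant depends on how well the labels can be told apart by their contexts.

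\begin{definition}[separation]
Let $Y$ be a stationary $\cY$-valued process and $\ell\ge2$. For $i\in[\ell]$, let $\mu_a^i$ be the distribution of $Y_{[\ell]\setminus\{i\}}$ given $Y_i=a$. Define
$$
\gamma_\ell(Y):=\min_{a\ne a'}\frac1\ell\sum_{i=1}^\ell\Hel^2(\mu^i_a,\mu^i_{a'})\in[0,2],
$$
where $a,a'$ range over labels of positive probability. If there is only one such label, put $\gamma_\ell(Y):=2$.
\end{definition}

For jointly stationary $\cY$-valued processes $Y,Z$ write
$$
D_k(Z|Y):=h(Z_0|Y_0)-\frac1k\,h(Z_{1..k}|Y_{1..k}).
$$
This is the block defect of the projection $(y,z)\mapsto y$ for the process of pairs $(Y_i,Z_i)$, so Lemma~\ref{l:block} applies to it. The next lemma does not assume any conditional independence. This is what will let us apply it to empirical distributions.

\begin{lemma}\label{l:pair}
For any jointly stationary $\cY$-valued processes $Y,Z$ and any $2\le\ell\le k$,
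\begin{equation}\label{eq:pair}
 \frac{\gamma_\ell(Y)}{8\ell}\err(Y_0|Z_0)-2D_k(Z|Y)\ \le\ J_k(Y)-J_k(Z)\ \le\ \phi\big(\err(Y_0|Z_0)\big).
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{l:block}(a), applied to the two projections, gives
\begin{equation}\label{eq:diff}
 J_k(Y)-J_k(Z)=D_k(Y|Z)-D_k(Z|Y).
\end{equation}
The right-hand side is at most $h(Y_0|Z_0)$, so the upper bound follows from~\eqref{eq:fano}.

For the lower bound put $C_i:=Y_{[\ell]\setminus\{i\}}$. Let $\nu_b^i$ and $\lambda_{ab}^i$ be the distributions of $C_i$ given $Z_i=b$ and given $(Y_i,Z_i)=(a,b)$, respectively. Write $\mu_a,\nu_b,\lambda_{ab}$ for the corresponding $\ell$-tuples of distributions, and equip such tuples with the metric $\rho$ given by $\rho^2(\mu,\nu):=\frac1\ell\sum_i\Hel^2(\mu^i,\nu^i)$. Using $\Hel^2\le\KL$, stationarity and Lemma~\ref{l:block}(b),(c), we get
\begin{align*}
 \E\rho^2(\lambda_{Y_0Z_0},\nu_{Z_0})&\le\frac1\ell\sum_{i=1}^\ell I(Y_i;C_i|Z_i)\le\ell D_k(Y|Z),\\
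 \E\rho^2(\lambda_{Y_0Z_0},\mu_{Y_0})&\le\frac1\ell\sum_{i=1}^\ell I(Z_i;C_i|Y_i)\le\ell D_k(Z|Y).
\end{align*}
Let $\tau(b)$ be a label $a$ of positive probability that minimizes $\rho(\mu_a,\nu_b)$. If $a\ne\tau(b)$, then
$$
\sqrt{\gamma_\ell(Y)}\le\rho(\mu_a,\mu_{\tau(b)})\le2\rho(\mu_a,\nu_b).
$$
Therefore, by the triangle inequality through $\lambda_{Y_0Z_0}$,
$$
\frac{\gamma_\ell(Y)}4\,P(\tau(Z_0)\ne Y_0)\le\E\rho^2(\mu_{Y_0},\nu_{Z_0})\le2\ell\big(D_k(Y|Z)+D_k(Z|Y)\big).
$$
It remains to eliminate $D_k(Y|Z)$ using~\eqref{eq:diff}.
\end{proof}

Call a sufficient $f:\cX\to\cY$ {\em minimal} if no sufficient function $\cX\to\cY$ takes fewer values with positive probability. Once $f$ is fixed, we write $Y_i:=f(X_i)$, $\gamma_\ell:=\gamma_\ell(Y)$ and
$$
\err(g):=\err\big(f(X_0)\,|\,g(X_0)\big).
$$
If $f$ uses all $K$ labels, a small $\err(g)$ means that $g$ is close to $f$ up to a permutation. If $f$ uses fewer, some labels of $g$ may also have to be merged.

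\begin{theorem}\label{t:stab}
Let $X$ be stationary and let $f:\cX\to\cY$ be sufficient. For all $g:\cX\to\cY$ and $\ell\ge2$,
$$
\frac{\gamma_\ell}{8\ell}\err(g)\ \le\ \Ilim(f)-\Ilim(g)\ \le\ \err(g)\log\frac{eK}{\err(g)}.
$$
If $f$ is minimal, then $\gamma_\ell>0$ for some $\ell$. If in addition $X$ is Markov, then $\gamma_2>0$.
\end{theorem}
\begin{proof}
For $Z_i=g(X_i)$, sufficiency of $f$ gives $D_k(Z|Y)=0$. Let $k\to\infty$ in~\eqref{eq:pair}.

Suppose that two labels $a\ne a'$ of positive probability induce the same conditional distribution of $(Y_t)_{t\ne0}$. The conditional distribution of $(X_t)_{t\ne0}$ given $X_0$ is obtained by drawing $(Y_t)_{t\ne0}$ given $Y_0$, and then each $X_t$ independently from $q_{Y_t}$. It is therefore the same on $f^{-1}(a)$ and on $f^{-1}(a')$. Merging $a$ with $a'$ gives a sufficient function, so $f$ is not minimal.

Thus, for a minimal $f$, each pair of labels is distinguished by the distribution of $(Y_{-m..-1},Y_{1..m})$ once $m$ is large enough, and then $\gamma_{2m+1}>0$. If $X$ is Markov, so is $Y$ \cite[Theorem 2]{Ryabko}. The distribution of $(Y_t)_{t\ne0}$ given $Y_0=a$ is then determined by those of $Y_{-1}$ and of $Y_1$ given $Y_0=a$, so $\gamma_2>0$.
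\end{proof}

\subsection{An alternative formulation for random fields}
The paper~\cite{Ryabko} also asks about data indexed by graphs. For Cayley graphs there is a short answer, based on Kieffer's random past~\cite{Kieffer}. It is not used in the rest of the paper.

Let $(X_v)_{v\in G}$ be a translation-invariant random field on a countable group $G$ with identity $o$. Sufficiency is defined as before, with $o$ in place of $0$. Take i.i.d.\ uniform variables $U_v\in[0,1]$ independent of $X$, and put $S:=\{v:U_v<U_o\}$ and $I^*(g):=I(Z_o;Z_S|S)$. When $G$ is amenable and $g$ is finite-valued, this is again entropy minus entropy rate~\cite{Kieffer}.

\begin{proposition}
If $f$ is sufficient and $I^*(f)<\infty$, then $I^*(g)\le I^*(f)$ for every $g$, with equality if and only if $g$ is sufficient.
\end{proposition}
\begin{proof}
If $g$ is sufficient and $s\not\ni o$ is finite, replacing $X_v$ by $Z_v$ one site at a time shows that $I(X_o;X_s)=I(Z_o;Z_s)$. Taking suprema extends this to infinite $s$. So every sufficient function has the value $I(X_o;X_S|S)$. For arbitrary $g$, the chain rule and data processing give $I(X_o;X_s)\ge I(Z_o;Z_s)+I(X_o;X_s|Z_o)$. A finite set $A\not\ni o$ is contained in $S$ with probability $1/(|A|+1)$. Hence $I^*(f)\ge I^*(g)+I(X_o;X_A|Z_o)/(|A|+1)$ for every such $A$, and the claim follows.
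\end{proof}

\section{Time-series information for individual label sequences}\label{s:sample}
We turn to what can be learned from a sample $X_1,\dots,X_n$.

\begin{definition}[estimators]
For $z\in\cY^n$ let $\tilde z$ be the stationary process $\tilde z_t:=z_{U+t}$, where $U$ is uniform on $[n]$ and indices are taken modulo $n$. The same $U$ is used for all sequences. Put
$$
\hat J_k(z):=J_k(\tilde z),\qquad\hat\gamma_\ell(z):=\gamma_\ell(\tilde z),\qquad\hat J_k(g):=\hat J_k\big(g(X_1),\dots,g(X_n)\big).
$$
\end{definition}
Thus $\hat J_k(g)$ is the plug-in estimate of $J_k(g)$ computed from cyclic block frequencies. It takes finitely many values as $g$ varies, so it has a maximizer in every non-empty class.

Given labels $y\in\cY^n$ and distributions $q_a$, $a\in\cY$, on $\cX$, define
$$
\err_y(g):=\min_{\tau:\cY\to\cY}\frac1n\sum_{i=1}^nq_{y_i}\{x:\tau(g(x))\ne y_i\}.
$$
This is the error of $g$ on a fresh observation whose label is drawn according to the frequencies in $y$. The following theorem is the second main result.

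\begin{theorem}\label{t:sample}
Let $y\in\cY^n$ and the distributions $q_a$ be arbitrary, and let $X_i\sim q_{y_i}$, $i\in[n]$, be independent. Fix a class $\F$, an integer $2\le k\le n$ and $\delta\in(0,1)$, and put
$$
L:=\log\cS(\F,2n)+K^2\log(n+1)+K^{2k}+\log(2/\delta).
$$
With probability at least $1-\delta$, for all $g\in\F$ and all $2\le\ell\le k$,
\begin{equation}\label{eq:sample}
 \frac{\hat\gamma_\ell(y)}{16\,\ell}\,\err_y(g)\ \le\ \hat J_k(y)-\hat J_k(g)+\frac{9L}n.
\end{equation}
In particular, suppose that some $f\in\F$ has $q_a(f^{-1}(a))=1$ for every label $a$ occurring in $y$. Then, with probability at least $1-\delta$, every maximizer $\hat g$ of $\hat J_k$ over $\F$ satisfies
\begin{equation}\label{eq:erm}
 \err_y(\hat g)\le\frac{144\,L}{n}\min_{2\le\ell\le k}\frac{\ell}{\hat\gamma_\ell(y)}.
\end{equation}
\end{theorem}
The proof is in the Appendix. Its main step is to show that the empirical process is almost conditionally independent: the term $D_k(Z|Y)$ in Lemma~\ref{l:pair} is at most $4L/n$, uniformly over $\F$.

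For an ergodic time series, the only thing that has to converge is the separation, and it is enough for it to stay away from zero. Put
$$
k_n:=\max\big\{2,\lfloor\tfrac12\log_K\log n\rfloor\big\}.
$$

\begin{corollary}\label{c:erg}
Let $X$ be stationary ergodic, with a minimal sufficient function $f:\cX\to\cY$. Let $\hat g_n$ maximize $\hat J_{k_n}$ over a class $\F_n$.
\begin{itemize}
\item[(i)] If $\F_n=\F$ has dimension at most $d$ and contains $f$, then
$$
\limsup_{n\to\infty}\frac n{\log n}\err(\hat g_n)\le144\,(Kd+K^2+3)\inf_{\ell\ge2}\frac\ell{\gamma_\ell}<\infty\as
$$
\item[(ii)] Let $\xi_n$ be successively finer finite partitions that generate the $\sigma$-algebra of $\cX$, with $|\xi_n|=o(n)$. Let $\F_n$ consist of all functions $\cX\to\cY$ that are constant on the cells of $\xi_n$. Then $\err(\hat g_n)\to0$ a.s., whatever $f$ is.
\end{itemize}
\end{corollary}
\begin{proof}
Fix $\ell$ with $\gamma_\ell>0$; there is one by Theorem~\ref{t:stab}. Apply Theorem~\ref{t:sample} conditionally on $y=Y_{1..n}$, with $k=k_n$ and $\delta=n^{-2}$. By the Borel--Cantelli lemma, almost surely \eqref{eq:sample} holds for all large $n$. By the ergodic theorem, $\hat\gamma_\ell(Y_{1..n})\to\gamma_\ell$ and the label frequencies converge to their probabilities. The latter implies $\err(g)\le(1+o(1))\err_{Y_{1..n}}(g)$ uniformly in $g$.

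For large $n$ we have $K^{2k_n}\le\log n$. So in case (i), $L\le(Kd+K^2+3+o(1))\log n$, and the claim follows because $\hat J_{k_n}(\hat g_n)\ge\hat J_{k_n}(f)=\hat J_{k_n}(Y_{1..n})$.

In case (ii), $\cS(\F_n,2n)\le K^{|\xi_n|}$, so $L=o(n)$. Given $\epsilon\in(0,1)$, choose $m$ and $g^*\in\F_m$ with $P(g^*(X_0)\ne f(X_0))<\epsilon$. Almost surely, for large $n$, the functions $g^*$ and $f$ disagree on less than a fraction $\epsilon$ of the sample. Since $g^*\in\F_n$ for $n\ge m$, the upper bound in~\eqref{eq:pair} gives
$$
\hat J_{k_n}(Y_{1..n})-\hat J_{k_n}(\hat g_n)\le\hat J_{k_n}(f)-\hat J_{k_n}(g^*)\le\phi(\epsilon).
$$
Hence $\limsup_n\err(\hat g_n)\le16\ell\phi(\epsilon)/\gamma_\ell$ a.s. Let $\epsilon\to0$ along a sequence.
\end{proof}

Neither learner needs to know $\ell$, $\gamma_\ell$ or anything else about the dynamics. The dynamics affect only the constant in (i) and the time from which the bound holds.

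Theorem~\ref{t:sample} also applies to data collected by an agent. Suppose that the next label is generated by an arbitrary rule from the past labels and actions, and that each observation is drawn afresh from $q_{Y_i}$. Suppose also that the actions are chosen without looking at the observations, as under the random policies of \cite[Section VI]{Ryabko}. Then the hypothesis of the theorem holds conditionally on the labels, even if the environment is neither Markov nor time-homogeneous.

\section{Optimality for Markov chains}\label{s:markov}
One might expect a better rate under strong assumptions on the labels. We show that there is none in the minimax sense, even when the labels form a known, rapidly mixing chain with two states.

Let $\cY=\{-1,1\}$ and $0<\beta\le1/2$. Let $\mathcal M(\F,\beta)$ be the set of stationary Markov processes that have a sufficient function $f\in\F$ whose labels form the symmetric Markov chain with $P(Y_1=Y_0)=(1+\beta)/2$. For these processes $\gamma_2=2-2\sqrt{1-\beta^2}$, which lies between $\beta^2$ and $2\beta^2$. A {\em learner} is any rule, possibly randomized, that maps $X_{1..n}$ to a function $\hat g:\cX\to\cY$, not necessarily in $\F$.

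\begin{theorem}\label{t:minimax}
\begin{itemize}
\item[(i)] There is an absolute constant $C$ with the following property. For every class $\F$ of dimension at most $d$, every $n\ge\max\{d,2\}$ and every process in $\mathcal M(\F,\beta)$, with probability at least $0.9$ each maximizer $\hat g$ of $\hat J_2$ over $\F$ satisfies
$$
\err(\hat g)\le C\,\frac{d}{n\beta^2}\log\frac{en}d.
$$
\item[(ii)] For every $d$ there is a class $\F$ of dimension $d$ on a countable space with the following property. Whenever $n\beta^2\ge256d$, for every learner there is a process in $\mathcal M(\F,\beta)$ under which, with probability at least $1/3$,
$$
\err(\hat g)\ge\frac1{1024}\,\frac{d}{n\beta^2}\log\frac{n\beta^2}d.
$$
\end{itemize}
\end{theorem}
The proof is in the Appendix. When $n/d\ge\max\{256\beta^{-2},\beta^{-4}\}$, the two bounds differ by at most an absolute constant factor. In this range, maximizing the empirical time-series information is therefore minimax optimal in the sample size, the dimension and the separation simultaneously.

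\section{Uniform approximation for ergodic time series}\label{s:uni}
If there is no finite-valued sufficient function, Theorem~\ref{t:main}(i) still says what maximizing $\Ilim$ achieves: provided $\Ilim(X)<\infty$, it minimizes the defect. We show that this, too, can be done consistently without mixing. We use two known results.

The first is due to Adams and Nobel \cite[Corollary 1]{AdamsNobel}. For a countable family of sets of finite VC dimension, any probability measure $P$ and any $\epsilon>0$, there are finitely many pairs $A^-\subset A^+$ with $P(A^+\setminus A^-)\le\epsilon$ such that each set of the family lies between the two sets of some pair.

The second is due to Ornstein and Weiss~\cite{OW}; see also \cite[Section II.3]{Shields}. For a stationary ergodic process with at most $K$ values, if $k_n\to\infty$ and $K^{k_n}\le n$ for large $n$, then the entropy of the empirical distribution of overlapping $k_n$-blocks, divided by $k_n$, converges a.s.\ to the entropy rate.

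\begin{theorem}\label{t:uni}
Let $X$ be any stationary ergodic process and let $\F$ have finite dimension. Let $k_n\to\infty$ with $K^{k_n}\le n$ for large $n$, for example as in Corollary~\ref{c:erg}. Then
$$
\sup_{g\in\F}\big|\hat J_{k_n}(g)-\Ilim(g)\big|\to0\as
$$
Consequently, maximizers $\hat g_n$ of $\hat J_{k_n}$ over $\F$ satisfy $\Ilim(\hat g_n)\to\sup_{g\in\F}\Ilim(g)$ a.s. If $\Ilim(X)<\infty$, then also $D(\hat g_n)\to\inf_{g\in\F}D(g)$ a.s.
\end{theorem}
\begin{proof}
The cyclic and the ordinary empirical distributions of $k$-blocks differ by at most $k/n$ in total variation. By coupling and Fano's inequality, their entropies differ by at most $\log2+(k^2/n)\log K$. So the Ornstein--Weiss theorem and the ergodic theorem give $\hat J_{k_n}(g)\to\Ilim(g)$ a.s.\ for each fixed $g$.

Fix $\epsilon\in(0,1)$. Apply the Adams--Nobel theorem with $\epsilon/K$ to each of the $K$ families of level sets, and group the functions according to the $K$ pairs that enclose their level sets. This splits $\F$ into finitely many groups. All functions in the $j$th group agree outside a set $B_j$ with $P(X_0\in B_j)\le\epsilon$. Pick a function $g_j$ in that group. Using the upper bound in~\eqref{eq:pair} in both directions, for every $g$ in the group and every $k\ge2$ we have
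$$
|\hat J_k(g)-\hat J_k(g_j)|\le\phi\Big(\frac1n\#\{i\le n:X_i\in B_j\}\Big),\qquad|\Ilim(g)-\Ilim(g_j)|\le\phi(\epsilon).
$$
By the ergodic theorem, the upper limit of the supremum in the statement is a.s.\ at most $2\phi(\epsilon)$. Let $\epsilon\to0$ along a sequence. The remaining claims follow from uniform convergence and Theorem~\ref{t:main}(i).
\end{proof}

\section{Discussion and directions for future work}
Entropy minus entropy rate identifies sufficient representations, and the information that a function loses bounds its classification error linearly. On a sample, the same inequality holds up to a remainder that does not depend on how the labels were generated. Finding the maximizer of time-series information is thus an easier statistical problem than estimating its value.

Several questions remain. We have not addressed the cost of computing the maximizer. Theorem~\ref{t:minimax} concerns two labels and windows of length two, and we do not claim that the dependence on $K$, $\ell$ and $k$ in Theorem~\ref{t:sample} is optimal. Our learners are given $K$, and if it is too large they may return a refinement of $f$; it would be useful to know when the number of labels can be learned as well. Finally, Theorem~\ref{t:uni} gives no rate. Since Lemma~\ref{l:pair} tolerates a non-zero defect, it may be a starting point for finite-sample bounds in nearly ideal situations.

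\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{t:sample}]
We use the following case of \cite[Theorem I.3]{Agrawal}. If $\hat p$ is the empirical distribution of $m$ independent draws from a distribution $p$ on at most $r$ points, then
\begin{equation}\label{eq:agr}
 \E\exp\Big(\frac m2\KL(\hat p\|p)\Big)\le2^{r-1}.
\end{equation}
For $z\in\cY^n$ put $T(z):=D_k(\tilde z|\tilde y)\ge0$. Write $g(X)$ for $(g(X_1),\dots,g(X_n))$.

\smallskip
{\em Step 1: one shuffled sequence.} Let $\sigma$ be uniform among the permutations of $[n]$ that satisfy $y_{\sigma(i)}=y_i$ for all $i$. We show that, for each fixed $z\in\cY^n$,
\begin{equation}\label{eq:one}
 \E_\sigma\exp\Big(\frac n4T(z\circ\sigma)\Big)\le(n+1)^{K^2}2^{K^{2k}}.
\end{equation}
For each label $a$ occurring in $y$, let $W(b|a)$ be the fraction of the positions with $y_i=a$ at which $z_i=b$. The sequence $z\circ\sigma$ is uniform on the set $O$ of all sequences with these same fractions.

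Let $V_1,\dots,V_n$ be independent, with $V_i\sim W(\cdot|y_i)$. The probability $P(V=v)$ is the same for all $v\in O$. Also $P(V\in O)\ge(n+1)^{-K^2}$, because for each $a$ the type $W(\cdot|a)$ is the most likely one among at most $(n+1)^K$ types \cite[Section 11.1]{Cover}. Hence, for any function $\Psi\ge0$,
\begin{equation}\label{eq:transfer}
 \E_\sigma\Psi(z\circ\sigma)\le(n+1)^{K^2}\,\E\Psi(V).
\end{equation}

For a distribution $R$ on pairs of words $(u,w)\in\cY^k\times\cY^k$, with first marginal $R(u)$, put
$$
\Phi(R):=\sum_{u,w}R(u,w)\log\frac{R(u,w)}{R(u)W^k(w|u)},\qquad W^k(w|u):=\prod_{j=1}^kW(w_j|u_j).
$$
Only words $u$ made of labels that occur in $y$ are considered. The function $\Phi$ is convex, by the joint convexity of the divergence. For $v\in\cY^n$ let $R_v$ be the distribution of $(\tilde y_{1..k},\tilde v_{1..k})$. If $v\in O$, then $W$ is the conditional distribution of $\tilde v_j$ given $\tilde y_j$ for every $j$, and so
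\begin{equation}\label{eq:PhiT}
 \Phi(R_v)=k\,h(\tilde v_0|\tilde y_0)-h(\tilde v_{1..k}|\tilde y_{1..k})=kT(v).
\end{equation}

Let $m:=\lfloor n/k\rfloor$, so that $n/2\le mk\le n$. For $s\in[n]$, consider the $m$ disjoint cyclic windows of length $k$ that start at $s,s+k,\dots,s+(m-1)k$. Let $R_V^s$ be the empirical distribution of the pairs of words that $(y,V)$ shows in these windows. Then $R_V=\frac1n\sum_sR_V^s$.

Fix $s$. Let $m_u$ be the number of these windows in which $y$ shows the word $u$; this number is not random. Let $\hat p_u$ be the empirical distribution of the words of $V$ in those $m_u$ windows. Then
$$
m\Phi(R_V^s)=\sum_{u:\,m_u>0}m_u\KL\big(\hat p_u\,\|\,W^k(\cdot|u)\big).
$$
Since the windows are disjoint, the summands are independent, and $\hat p_u$ is based on $m_u$ independent draws from $W^k(\cdot|u)$. There are at most $K^k$ summands, so \eqref{eq:agr} with $r=K^k$ gives $\E\exp(m\Phi(R_V^s)/2)\le2^{K^{2k}}$. The function $\exp(m\Phi/2)$ is convex, and therefore
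\begin{equation}\label{eq:mgf}
 \E\exp\big(m\Phi(R_V)/2\big)\le2^{K^{2k}}.
\end{equation}
By~\eqref{eq:PhiT}, $nT(v)/4\le m\Phi(R_v)/2$ for $v\in O$. Now \eqref{eq:one} follows from \eqref{eq:transfer} and~\eqref{eq:mgf}.

\smallskip
{\em Step 2: uniformity over $\F$.} Take $\sigma$ independent of $X=X_{1..n}$. Then $X\circ\sigma$ has the same distribution as $X$, and $g(X\circ\sigma)=g(X)\circ\sigma$. Given $X$, the set $\{g(X):g\in\F\}$ has at most $\cS(\F,2n)$ elements. Bounding the supremum by the sum over this set and using~\eqref{eq:one}, we get
$$
\E\sup_{g\in\F}\exp\Big(\frac n4T(g(X))\Big)\le\cS(\F,2n)(n+1)^{K^2}2^{K^{2k}}.
$$
By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:T}
 T(g(X))\le4L/n\quad\text{for all }g\in\F.
\end{equation}

\smallskip
{\em Step 3: from the sample to fresh observations.} For $\psi=\tau\circ g$, with $g\in\F$ and $\tau:\cY\to\cY$, let $N(\psi):=\#\{i:\psi(X_i)\ne y_i\}$. Define $N'(\psi)$ in the same way from an independent copy $X'$ of $X$. Exchanging $X_i$ with $X_i'$ with probability $1/2$, independently for each $i$, does not change the joint distribution of the two samples.

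Fix the $2n$ points and $\psi$. The expectation of $(3/2)^{N'(\psi)}2^{-N(\psi)}$ over the exchanges is a product of $n$ factors. The $i$th factor is $1$, $\frac12(\frac32+\frac12)=1$ or $\frac34$, according to whether $\psi$ errs on none, one or both of $X_i,X_i'$. So this expectation is at most $1$. The functions $\psi$ have at most $K^K\cS(\F,2n)$ restrictions to the $2n$ points. Applying Jensen's inequality to the expectation over $X'$, we obtain
$$
\E\sup_\psi\,(3/2)^{\E N(\psi)}2^{-N(\psi)}\le\E\sup_\psi\,(3/2)^{N'(\psi)}2^{-N(\psi)}\le K^K\cS(\F,2n).
$$
Note that $K\log K\le K^{2k}$. By Markov's inequality, with probability at least $1-\delta/2$, all $\psi$ satisfy $\E N(\psi)\log\frac32\le N(\psi)\log2+L$, and hence $\E N(\psi)\le2N(\psi)+3L$. Minimizing over $\tau$ and writing $z=g(X)$, we get
\begin{equation}\label{eq:gen}
 \err_y(g)\le2\err(\tilde y_0|\tilde z_0)+3L/n\quad\text{for all }g\in\F.
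\end{equation}

\smallskip
{\em Step 4: conclusion.} Suppose that \eqref{eq:T} and \eqref{eq:gen} hold. Lemma~\ref{l:pair}, applied to the jointly stationary processes $\tilde y$ and $\tilde z$, gives
$$
\frac{\hat\gamma_\ell(y)}{8\ell}\err(\tilde y_0|\tilde z_0)\le\hat J_k(y)-\hat J_k(g)+\frac{8L}n.
$$
Multiply~\eqref{eq:gen} by $\hat\gamma_\ell(y)/(16\ell)\le1/16$ and substitute this bound to obtain~\eqref{eq:sample}. Under the additional hypothesis, $f(X)=y$ a.s. Then $\hat J_k(\hat g)\ge\hat J_k(f)=\hat J_k(y)$, which gives~\eqref{eq:erm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
(i) We may assume that $n\beta^2$ exceeds a large absolute constant, since otherwise the bound is trivial for a suitable $C$. Put $\hat m:=\frac1n\sum_iY_i$ and $\hat c:=\frac1n\sum_iY_iY_{i+1}$, with indices modulo $n$. The products $Y_iY_{i+1}$, $1\le i<n$, are i.i.d.\ with mean $\beta$, and $\E\hat m^2\le\frac{1+\beta}{(1-\beta)n}\le\frac3n$. By Chebyshev's inequality, with probability at least $0.95$ we have $\hat c\ge3\beta/4$ and $\hat m^2\le\beta/4$.

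On this event both labels have frequency at least $1/4$, so $\err(g)\le2\err_{Y_{1..n}}(g)$ for all $g$. In the cyclic process, the conditional distributions of the next label given the two possible current labels are at total variation distance
$$
\frac{\hat c-\hat m^2}{1-\hat m^2}\ge\frac\beta2.
$$
The same holds for the previous label. Hence $\hat\gamma_2(Y_{1..n})\ge\beta^2/4$. Apply~\eqref{eq:erm} conditionally on $Y_{1..n}$, with $k=2$ and $\delta=0.05$. By Sauer's lemma and the inequality $\log(en)\le d\log(en/d)$, we have $L=O(d\log(en/d))$, which proves (i).

\smallskip
(ii) Let $\cX:=\{\oplus,\ominus\}\cup([d]\times\N)$. For $\theta\in\N^d$, let $f_\theta$ equal $1$ at $\oplus$ and at the points $(j,\theta_j)$, $j\in[d]$, and $-1$ elsewhere. Let $\F:=\{f_\theta:\theta\in\N^d\}$. A set is shattered exactly when it avoids $\oplus,\ominus$ and has at most one point in each row $\{j\}\times\N$. So $\F$ has dimension $d$.

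Put
$$
M:=\frac{n\beta^2}d\ge256,\qquad N:=\lceil\sqrt M\rceil\ge16,\qquad p:=\frac{\log N}{128\,n\beta^2}.
$$
Then $dNp\le N^2/(128M)\le1/32$. Let $\pi$ give mass $p$ to each point of $[d]\times[N]$, mass $\frac12-dp$ to $\oplus$, and mass $\frac12-d(N-1)p$ to $\ominus$. For $\theta\in[N]^d$ the function $f_\theta$ has mean zero under $\pi$. Therefore
$$
Q_\theta(x,x'):=\pi(x')\big(1+\beta f_\theta(x)f_\theta(x')\big)
$$
is a transition kernel with stationary distribution $\pi$. Let $P_\theta$ be the distribution of $X_{1..n}$ for the stationary chain. The probability of a path is $\prod_i\pi(x_i)$ times a function of its labels. So $f_\theta$ is sufficient, and the chain belongs to $\mathcal M(\F,\beta)$.

If $\theta$ and $\theta'$ differ in one coordinate, then $f_\theta$ and $f_{\theta'}$ differ on a set of $\pi$-measure $2p$. Bounding the divergence between the transition probabilities by the $\chi^2$-divergence, we get
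\begin{align*}
\KL(P_\theta\|P_{\theta'})&\le n\sum_{x,x'}\pi(x)\pi(x')\frac{\beta^2\big(f_\theta(x)f_\theta(x')-f_{\theta'}(x)f_{\theta'}(x')\big)^2}{1-\beta}\\
&\le n\cdot4p\cdot8\beta^2=\tfrac14\log N.
\end{align*}
Now let $\theta$ be uniform on $[N]^d$. By the independence of its coordinates and the convexity of the divergence,
$$
I(\theta_j;X_{1..n})\le I\big(\theta_j;X_{1..n}\,|\,\theta_{[d]\setminus\{j\}}\big)\le\tfrac14\log N.
$$

Given the learner's output $\hat g$, let $\hat\theta_j$ be the least $m\in[N]$ with $\hat g(j,m)=\hat g(\oplus)$, or $1$ if there is none. Fano's inequality gives
$$
P(\hat\theta_j\ne\theta_j)\ge1-\frac14-\frac{\log2}{\log N}\ge\frac12.
$$
Thus $B:=\#\{j:\hat\theta_j\ne\theta_j\}$ satisfies $B\le d$ and $\E B\ge d/2$. It follows that $P(B\ge d/4)\ge1/3$, and the same bound holds for some fixed $\theta$.

It remains to check that $\err(\hat g)\ge pB$. Take any $\tau:\cY\to\cY$. If $\tau\circ\hat g$ differs from $f_\theta$ at $\oplus$ or $\ominus$, its error is at least $\frac12-\frac1{32}\ge pd$. Otherwise $\tau$ is a bijection, and $\tau(\hat g(x))=1$ exactly when $\hat g(x)=\hat g(\oplus)$. In that case $\tau\circ\hat g$ errs at some point of $\{j\}\times[N]$ for each $j$ with $\hat\theta_j\ne\theta_j$, so its error is at least $pB$. Consequently, with probability at least $1/3$,
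$$
\err(\hat g)\ge\frac{dp}4=\frac{\log N}{512M}\ge\frac{\log M}{1024M},
$$
as claimed.
\end{proof}

\end{document}
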